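# WORST-CASE OPTIMAL MATRIX SPLITTING ITERATIONS FOR CONTRACTIVE GENERALIZED ABSOLUTE VALUE EQUATIONS WITH NONLINEAR TERM

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix splitting turns $Ax-B|x|+f(x)=b$ into a fixed point equation with three terms. We assume that their Lipschitz constants have sum $q<1$. For any number of such terms and any prescribed order of evaluation, we determine exactly the smallest Euclidean error that a deterministic method can guarantee in all dimensions, and we give an iteration that attains it. As $q\to1$, with a suitable order, one evaluation of a single term gains as much as a full Picard step. When $A$ is symmetric with known spectral bounds and the Lipschitz constant of the nonlinear part lies below them, the optimal convergence factor is the maximum of a Picard factor and a Chebyshev factor. It is attained without solving linear systems.

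**Keywords** Generalized absolute value equation with nonlinear term, matrix splitting, global convergence, optimal convergence factor, lower bounds.

**MSC(2010)** 65H10, 65Y20, 90C30.

## 1. Introduction

We study the generalized absolute value equation with nonlinear term (NGAVE)

$$Ax-B|x|+f(x)=b, \tag{1.1}$$

where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, the absolute value is componentwise, and $f:\mathbb R^n\to\mathbb R^n$ has Lipschitz constant $L$. The case $f=0$ is the generalized absolute value equation, which is closely related to the linear complementarity problem [9].

Mangasarian's generalized Newton method [15] solves a different linear system at every step. Wang, Cao and Chen [18] replaced its matrix by a fixed one. Zhou, Wu and Li [20] chose that matrix as $M+\Omega$, where $A=M-N$:

$$x^{(k+1)}=(M+\Omega)^{-1}\big((N+\Omega)x^{(k)}+B|x^{(k)}|+b\big). \tag{1.2}$$

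Ma, Wu and Xie [14] extended (1.2) to (1.1). They store the nonlinear term separately and relax it with a parameter $\alpha>0$:

$$\begin{cases}x^{(k+1)}=(M+\Omega)^{-1}\big((N+\Omega)x^{(k)}+B|x^{(k)}|-y^{(k)}+b\big),\\[2pt] y^{(k+1)}=\dfrac{f(x^{(k+1)})+\alpha y^{(k)}}{1+\alpha}.\end{cases} \tag{1.3}$$

Put $\beta=\|(M+\Omega)^{-1}\|$. They proved that (1.3) converges globally if

$$q:=a_1+a_2+a_3<1,\qquad a_1=\beta\|N+\Omega\|,\quad a_2=\beta\|B\|,\quad a_3=\beta L, \tag{1.4}$$

and they left the choice of optimal parameters open. For $f=0$, further schemes with an auxiliary vector are given in [12], and parameters are optimized within particular schemes in [2, 13].

Iteration (1.3) suggests a broader question. For a given splitting, how fast can any method be if it treats the terms of (1.1) separately? For a single contraction, the Picard iteration cannot be improved in high dimension [10, 17]. Nor does the relaxation in (1.3) improve the worst-case factor $q$ (Remark 2.1). We show that separating the terms does allow faster convergence, and we find exactly how much. The first three results hold for any number $p$ of terms with positive constants $a_j$ and $q=\sum a_j<1$.

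(a) For every prescribed order of evaluation and every number of steps, Algorithm 3.1 with optimal weights has exactly the smallest possible worst-case error (Theorems 4.1 and 5.1).

(b) For the cyclic order, the optimal factor $\rho_*$ per cycle is characterized by $p$ scalar inequalities and is attained with periodic coefficients (Theorem 5.2). If $a=\max a_j\geqslant q/2$, then $\rho_*=a/(1-q+a)$. If the constants are equal, then

$$\rho_*=e^{-p\theta},\qquad\text{where } \theta>0 \text{ solves }\quad q\,e^{\theta}\,\frac{\sinh p\theta}{p\sinh\theta}=1. \tag{1.5}$$

(c) Let $\vartheta=\ln(1/q)$. The Picard iteration uses $p/\vartheta$ evaluations to gain a factor $e$ in the error. With a suitable order, $2/\vartheta+p/\sqrt\vartheta$ evaluations suffice asymptotically. For fixed $p$ and $q\to1$, the optimal number is $(1+o(1))/\vartheta$ (Theorem 5.3).

(d) Let $A$ be symmetric with spectrum in $[\mu_1,\mu_2]$, and let $\|B\|+L\leqslant\ell<\mu_1$ with $\ell>0$. With one product by $A$, one product by $B$ and one value of $f$ per step, the optimal factor is

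$$\rho=\max\left\{\frac{\ell}{\mu_1},\ \frac{\sqrt{\mu_2-\ell}-\sqrt{\mu_1-\ell}}{\sqrt{\mu_2-\ell}+\sqrt{\mu_1-\ell}}\right\} \tag{1.6}$$

(Theorems 4.2 and 5.4). The first entry is the factor of the Picard iteration with exact solves. The second is the Chebyshev factor of the linear system with matrix $A-\ell I$.

Optimality always refers to deterministic methods and to bounds that are independent of $n$.

The closest earlier work on (a)–(c) concerns finite sums. The cyclic method of Mokhtari, Gürbüzbalaban and Ribeiro [16] beats the full iteration, but its guarantee is still of order $p/\vartheta$. Variance reduction [4] removes the factor $p$ by random sampling. Woodworth and Srebro [19] proved deterministic lower bounds of order $p/\sqrt\vartheta$ for convex minimization. Concerning (d), methods for a gradient plus a monotone map that are optimal up to constant factors are known [3]. To our knowledge, the exact values above and the deterministic bound in (c) are new.

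We borrow several tools. The update in Algorithm 3.1 is an a priori $H^\infty$ filter for a constant state [8], with Lipschitz inequalities in place of a noise bound. The use of semidefinite duality follows performance estimation [5, 6]. The lower bounds use Lance's interpolation theorem [11] and Nemirovsky's rotation argument [17], and we prove the versions we need. For $p=2$, the formula in (b) has the form of the bound in the Schwarz lemma for the tetrablock [1]. Algorithm 3.2 builds on the second order Richardson method [7].

Section 2 states the assumptions and defines the class of methods. Section 3 presents the algorithms, Section 4 proves their convergence, and Section 5 proves their optimality. Examples and conclusions follow in Sections 6 and 7.

Throughout, $\|\cdot\|$ is the 2-norm, $e_j$ is the $j$th unit vector and $\mathbf 1$ is a vector of ones. We put $J=\mathbf 1\mathbf 1^T\in\mathbb R^{p\times p}$ and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The relation $X\succeq Y$ means that $X-Y$ is positive semidefinite.

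## 2. Unique solvability and the class of methods

If $M+\Omega$ is nonsingular, then (1.1) is the case $p=3$ of

$$x=c+\sum_{j=1}^pT_j(x), \tag{2.1}$$

with $c=(M+\Omega)^{-1}b$ and

$$T_1(x)=(M+\Omega)^{-1}(N+\Omega)x,\quad T_2(x)=(M+\Omega)^{-1}B|x|,\quad T_3(x)=-(M+\Omega)^{-1}f(x).$$

The case $p=2$ arises when $f=0$, and larger $p$ arise when $f$ is itself a sum.

**Assumption 2.1.** *Each $T_j$ is Lipschitz continuous with a known constant $a_j>0$, and $q=\sum_ja_j<1$.*

For NGAVE this is condition (1.4). By the contraction principle, (2.1) has a unique solution $x^*$.

**Definition 2.1.** An *order* is a prescribed sequence $i_1,i_2,\ldots$ in $\{1,\ldots,p\}$. A *method* with this order is given $c$, the constants $a_j$, a point $x^{(0)}$ and all values $T_j(x^{(0)})$. At step $k$ it evaluates $T_{i_k}$ at one point, and after $K$ steps it returns a vector. The points and the output may be arbitrary deterministic functions of the information obtained so far.

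For NGAVE, our lower bounds allow somewhat more. The method knows $M+\Omega$, and its step is $(N+\Omega)v$, $Bv$ or $f(v)$ for any vector $v$, according to the value of $i_k$. It has no other access to $N+\Omega$, $B$ and $f$. Solves with $M+\Omega$ are not counted.

**Remark 2.1.** Iteration (1.3) is a method with the cyclic order, and its worst-case factor is at least $q$ for every $\alpha$. Take $n=1$, $M=1$, $\Omega=0$, $N=a_1$, $B=a_2$, $f(x)=-a_3x$ and $b=0$, with $x^{(0)}>0$ and $y^{(0)}=f(x^{(0)})$. By induction, $x^{(k)}$ and $-y^{(k)}$ are positive and nonincreasing. Since $-y^{(k)}$ is an average of $a_3x^{(0)},\ldots,a_3x^{(k)}$, we obtain $x^{(k+1)}\geqslant qx^{(k)}$.

Our second setting uses symmetry.

**Assumption 2.2.** *$A$ is symmetric with spectrum in $[\mu_1,\mu_2]$, and $\|B\|+L\leqslant\ell$, where $0<\ell<\mu_1\leqslant\mu_2$ are known.*

Here $\|A^{-1}\|(\|B\|+L)<1$, so (1.1) again has a unique solution [14, Theorem 2.1].

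## 3. Two iterative methods

For a positive vector $\lambda\in\mathbb R^p$, put

$$S(\lambda)=\sum_ja_j^2\lambda_j,\qquad H(\lambda)=\Big(\sum_j\lambda_j^{-1}\Big)^{-1}.$$

The Cauchy–Schwarz inequality and its equality case give

$$\operatorname{diag}(\lambda)\succeq sJ\iff s\leqslant H(\lambda). \tag{3.1}$$

In particular, $H(\lambda+\lambda')\geqslant H(\lambda)+H(\lambda')$.

**Definition 3.1.** Given $\lambda^{(0)}>0$, $s_0\geqslant0$ and numbers $m_k\geqslant0$, put

$$\lambda^{(k)}=\lambda^{(k-1)}+m_ke_{i_k},\qquad s_k=s_{k-1}+m_ka_{i_k}^2,\qquad H_k=H(\lambda^{(k)}).$$

These weights are *admissible* if $s_0<H_0$ and $s_k\leqslant H_{k-1}$ for $k\geqslant1$.

Admissible weights satisfy $s_k<H_k$. Indeed, $H_k>H_{k-1}$ if $m_k>0$, and nothing changes if $m_k=0$.

**Algorithm 3.1.** (Term-by-term matrix splitting iteration)

**Step 1.** Choose $x^{(0)}$, an order and admissible weights. Set $y_j^{(0)}=T_j(x^{(0)})$ for all $j$, $x^{(1)}=c+\sum_jy_j^{(0)}$ and $k=1$.

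**Step 2.** With $i=i_k$, compute $r^{(k)}=T_i(x^{(k)})-y_i^{(k-1)}$.

**Step 3.** With $\delta_{ij}$ the Kronecker symbol, compute

$$\begin{cases}y_j^{(k)}=y_j^{(k-1)}+g_j^{(k)}r^{(k)},\qquad g_j^{(k)}=\dfrac{m_k}{\lambda_i^{(k)}}\left(\delta_{ij}+\dfrac{s_kH_k}{(H_k-s_k)\lambda_j^{(k)}}\right),\quad j=1,\ldots,p,\\[10pt] x^{(k+1)}=c+\sum_jy_j^{(k)}.\end{cases} \tag{3.2}$$

**Step 4.** Increase $k$ by one and return to Step 2.

The first summand of $g_j^{(k)}$ is a relaxation as in (1.3). The second passes the change observed in one term to the stored values of all terms. For NGAVE, each step needs one solve with $M+\Omega$. A cycle thus needs three solves where (1.3) needs one, which is negligible for a diagonal splitting.

Two choices of weights give simple forms.

(1) *Cyclic order.* For $\lambda>0$ and $0<\rho\leqslant1$, let $\lambda^{[i]}$ be $\lambda$ with its first $i$ entries divided by $\rho^2$. Consider the inequalities

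$$S(\lambda^{[i]})\leqslant H(\lambda^{[i-1]}),\qquad i=1,\ldots,p. \tag{3.3}$$

A solution with $\rho<1$ gives the admissible weights

$$\lambda^{(lp+i)}=\rho^{-2l}\lambda^{[i]},\qquad s_k=S(\lambda^{(k)}). \tag{3.4}$$

The coefficients in (3.2) then have period $p$. Moreover $m_k/\lambda_i^{(k)}=1-\rho^2$, which corresponds to $\alpha=\rho^2/(1-\rho^2)$ in (1.3).

(2) *Cyclic order with equal constants.* Take $\lambda_j=e^{2j\theta}$ and $\rho=e^{-p\theta}$ with $\theta$ from (1.5). Then (3.3) holds with equality, and (3.2) becomes

$$y_{i+l}^{(k)}=y_{i+l}^{(k-1)}+e^{-2l\theta}r^{(k)},\qquad l=0,\ldots,p-1,$$

with subscripts taken modulo $p$.

Under Assumption 2.2, let $\rho$ be given by (1.6), and put

$$C=A-\ell I,\qquad \varphi(x)=f(x)-B|x|+\ell x,\qquad \tau=\frac{1-\rho}{(1+\rho)(\mu_1-\ell)}.$$

Then (1.1) reads $Cx+\varphi(x)=b$.

**Algorithm 3.2.** (Inverse-free iteration for symmetric $A$)

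**Step 1.** Choose $x^{(0)}$. Set $v^{(-1)}=v^{(0)}=x^{(0)}$, $w^{(-1)}=w^{(0)}=y^{(0)}=b-Cx^{(0)}$ and $k=0$.

**Step 2.** Compute

$$\begin{cases}x^{(k+1)}=v^{(k)}+\rho^2(v^{(k)}-v^{(k-1)})-\tau\big[(1-\rho^2)(Cv^{(k)}-b)+y^{(k)}-\rho^2w^{(k-1)}\big],\\ w^{(k+1)}=\varphi(x^{(k+1)}),\\ v^{(k+1)}=x^{(k+1)}-\tau(w^{(k+1)}-y^{(k)}),\\ y^{(k+1)}=(1-\rho)w^{(k+1)}+\rho y^{(k)}.\end{cases} \tag{3.5}$$

**Step 3.** Increase $k$ by one and return to Step 2.

The last line of (3.5) is the relaxation of (1.3) with $\alpha=\rho/(1-\rho)$.

## 4. Global convergence

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 3.1 satisfies*

$$\|x^{(k+1)}-x^*\|^2\leqslant\frac{S(\lambda^{(0)})}{H_k-s_k}\,\|x^{(0)}-x^*\|^2,\qquad k\geqslant0. \tag{4.1}$$

**Proof.** Let $D_k$ be the $n\times p$ matrix with columns $T_j(x^*)-y_j^{(k)}$, so that $D_k\mathbf 1=x^*-x^{(k+1)}$. Put

$$Q_k=\operatorname{diag}(\lambda^{(k)})-s_kJ,\qquad \Phi_k=\operatorname{tr}(D_kQ_kD_k^T).$$

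The Lipschitz bounds give $\Phi_0\leqslant S(\lambda^{(0)})\|x^{(0)}-x^*\|^2$. By (3.1), $\Phi_k\geqslant(H_k-s_k)\|x^{(k+1)}-x^*\|^2$. It remains to prove $\Phi_k\leqslant\Phi_{k-1}$.

Write $i=i_k$, $m=m_k$, $g=g^{(k)}$, $r=r^{(k)}$ and $D=D_{k-1}$. We may assume $m>0$. The vector $u=(1/\lambda_j^{(k)})_j$ satisfies $Q_ku=(1-s_k/H_k)\mathbf 1$, and $Q_ke_i=\lambda_i^{(k)}e_i-s_k\mathbf 1$. Hence (3.2) gives

$$Q_kg=me_i.$$

By admissibility, $Q_k-me_ie_i^T=\operatorname{diag}(\lambda^{(k-1)})-s_kJ\succeq0$. Therefore $mg_i=g^TQ_kg\geqslant mg_i^2$, and so $g_i\leqslant1$.

Since $D_k=D-rg^T$ and $Q_k=Q_{k-1}+m(e_ie_i^T-a_i^2J)$,

$$\begin{aligned}\Phi_k-\Phi_{k-1}&=m\big(\|De_i\|^2-a_i^2\|D\mathbf 1\|^2-2r^TDe_i+g_i\|r\|^2\big)\\&\leqslant m\big(\|De_i-r\|^2-a_i^2\|D\mathbf 1\|^2\big)\\&=m\big(\|T_i(x^*)-T_i(x^{(k)})\|^2-a_i^2\|x^*-x^{(k)}\|^2\big)\leqslant0.\qquad\square\end{aligned}$$

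**Theorem 4.2.** *Under Assumption 2.2, Algorithm 3.2 satisfies*

$$\|x^{(k+1)}-x^*\|\leqslant3(1-\rho)^{-3/2}\rho^k\,\|x^{(0)}-x^*\|,\qquad k\geqslant0,$$

*with $\rho$ given by (1.6).*

**Proof.** By (1.6), the spectrum of $\tau(1-\rho^2)C$ lies in $[(1-\rho)^2,(1+\rho)^2]$. Hence the symmetric matrix

$$Z=\frac{(1+\rho^2)I-\tau(1-\rho^2)C}{2\rho}$$

has norm at most one. Put $R=(I-Z^2)^{1/2}$ and $w^*=\varphi(x^*)=b-Cx^*$. Define the scaled errors

$$X_k=\frac{x^{(k)}-x^*}{\rho^k},\quad V_k=\frac{v^{(k)}-x^*}{\rho^k},\quad W_k=\frac{\tau(w^{(k)}-w^*)}{\rho^k},\quad Y_k=\frac{\tau(y^{(k)}-w^*)}{\rho^k}.$$

Then (3.5) gives

$$V_{k+1}+W_{k+1}=X_{k+1}+Y_k/\rho=2ZV_k-V_{k-1}+W_{k-1},\qquad Y_{k+1}=Y_k+(1-\rho)W_{k+1}. \tag{4.2}$$

Set $\zeta_0=-2\rho(1-\rho^2)^{-1}RV_0$ and $\zeta_{k+1}=Z\zeta_k-R(V_k-W_k)$. We claim that

$$\begin{pmatrix}V_{k+1}+W_{k+1}\\ \zeta_{k+1}\end{pmatrix}=\begin{pmatrix}Z&R\\-R&Z\end{pmatrix}\begin{pmatrix}V_k-W_k\\ \zeta_k\end{pmatrix},\qquad k\geqslant0. \tag{4.3}$$

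Only the first row needs proof. Since $x^{(1)}=x^{(0)}$ and $Y_0=W_0=-\tau CV_0$,

$$V_0-W_0=\frac{2(I-\rho Z)V_0}{1-\rho^2},\qquad V_1+W_1=\frac{V_0+W_0}{\rho}=\frac{2(Z-\rho I)V_0}{1-\rho^2}.$$

This gives the case $k=0$. If (4.3) holds for $k$, then $R\zeta_{k+1}=Z(V_{k+1}+W_{k+1})-(V_k-W_k)$. Adding $Z(V_{k+1}-W_{k+1})$ and using (4.2) gives the case $k+1$.

The matrix in (4.3) is orthogonal. Thus $E_k=\|V_k-W_k\|^2+\|\zeta_k\|^2$ satisfies

$$\|V_{k+1}+W_{k+1}\|^2\leqslant E_k,\qquad E_k-E_{k+1}=4V_{k+1}^TW_{k+1}. \tag{4.4}$$

The map $x\mapsto\varphi(x)-\ell x$ is $\ell$-Lipschitz. Squaring this bound gives $\|W_{k+1}\|^2\leqslant2\ell\tau X_{k+1}^TW_{k+1}$. Also $\ell\tau\leqslant\rho/(1+\rho)$, because $\ell\leqslant\rho\mu_1$. With (4.2), we get

$$V_{k+1}^TW_{k+1}\geqslant\frac{1-\rho}{2\rho}\|W_{k+1}\|^2+\frac1\rho Y_k^TW_{k+1}=\frac{\|Y_{k+1}\|^2-\|Y_k\|^2}{2\rho(1-\rho)}.$$

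Hence $\Psi_k=E_k+\frac{2}{\rho(1-\rho)}\|Y_k\|^2$ is nonincreasing. Its initial value is bounded by means of

$$E_0=\frac{4V_0^T\big((1+\rho^2)I-2\rho Z\big)V_0}{(1-\rho^2)^2}\leqslant\frac{4\|V_0\|^2}{(1-\rho)^2},\qquad \|Y_0\|\leqslant\frac{1+\rho}{1-\rho}\|V_0\|,$$

which give $\Psi_0\leqslant8\rho^{-1}(1-\rho)^{-3}\|V_0\|^2$. Finally, (4.2), (4.4) and the Cauchy–Schwarz inequality yield

$$\|X_{k+1}\|^2\leqslant\Big(\sqrt{E_k}+\frac{\|Y_k\|}{\rho}\Big)^2\leqslant\frac{1+\rho}{2\rho}\Psi_k\leqslant\frac{8\|V_0\|^2}{\rho^2(1-\rho)^3}.\qquad\square$$

The proof uses only that the nonlinear part is $\ell$-Lipschitz. It therefore also applies after symmetric preconditioning, with the constants of the preconditioned equation.

## 5. Optimality

For a given order, let

$$\varepsilon_K^2=\inf\frac{S(\lambda^{(0)})}{H_K-s_K},\qquad \varepsilon_K\geqslant 0, \tag{5.1}$$

where the infimum is over all admissible weights for $K$ steps. Replacing $s_0$ by $0$ preserves admissibility and does not increase the quotient. By homogeneity, $\varepsilon_K^2$ is therefore the infimum of $S(\lambda^{(0)})$ subject to

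$$s_0=0,\qquad s_k\leqslant H_{k-1}\quad(1\leqslant k\leqslant K),\qquad 1+s_K\leqslant H_K. \tag{5.2}$$

This is a convex program in the $p+K$ scalars $\lambda_j^{(0)}$ and $m_k$. Two lemmas are needed to show that no method has a smaller error.

**Lemma 5.1.** (Lance [11]) *Let $\{0\}=\mathcal U_0\subseteq\cdots\subseteq\mathcal U_m$ and $\{0\}=\mathcal W_0\subseteq\cdots\subseteq\mathcal W_m$ be subspaces of $\mathbb R^d$. Let $a>0$ and $\xi,t\in\mathbb R^d$ satisfy $\operatorname{dist}(t,\mathcal W_l)\leqslant a\operatorname{dist}(\xi,\mathcal U_l)$ for $0\leqslant l\leqslant m$. Then there is a matrix $G$ with $\|G\|\leqslant a$, $G\xi=t$ and $G\mathcal U_l\subseteq\mathcal W_l$ for all $l$.*

**Proof.** We may take $a=1$. Put $\mathcal U_{m+1}=\mathcal W_{m+1}=\mathbb R^d$, and write $\xi=\sum_{l=1}^{m+1}\xi_l$ with $\xi_l\in\mathcal U_l\cap\mathcal U_{l-1}^\perp$. Let $X:\mathbb R^d\to L^2(0,\infty)$ map $\xi_l$ to the indicator function of

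$$\big(\operatorname{dist}(\xi,\mathcal U_l)^2,\ \operatorname{dist}(\xi,\mathcal U_{l-1})^2\big],$$

and let $X$ vanish on the orthogonal complement of the $\xi_l$. The intervals are disjoint and have lengths $\|\xi_l\|^2$, so $X$ is a partial isometry. Define $Y$ in the same way from $t$ and the $\mathcal W_l$. Then $G=Y^*X$ has norm at most one.

Every $Yw$ vanishes outside $(0,\|t\|^2]$, and on that interval $X\xi=Yt=1$. Hence $G\xi=Y^*Yt=t$. If $u\in\mathcal U_l$ and $w\perp\mathcal W_l$, then $Xu$ vanishes to the left of $\operatorname{dist}(\xi,\mathcal U_l)^2$, and $Yw$ vanishes to the right of $\operatorname{dist}(t,\mathcal W_l)^2$. Thus $w^TGu=0$. □

**Lemma 5.2.** (cf. [17]) *Let $\mathcal V_0\subseteq\cdots\subseteq\mathcal V_K$ be subspaces of $\mathbb R^d$, let the matrices $G^{(k)}$ satisfy $G^{(k)}\mathcal V_{k-1}\subseteq\mathcal V_k$, and let $n\geqslant d+K+2$. Consider a deterministic procedure whose input depends on $U\in\mathbb R^{n\times d}$ only through the restriction of $U$ to $\mathcal V_0$. For $k=1,\ldots,K$ it chooses $v_k$ and receives $UG^{(k)}U^Tv_k$, and then it returns $z$. There is a $U$ with $U^TU=I$ and $U^T\mathbf 1=0$ such that*

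$$\|z-\mathbf 1-U\xi\|\geqslant\operatorname{dist}(\xi,\mathcal V_K)\qquad\text{for all }\xi\in\mathbb R^d.$$

**Proof.** Put $\mathcal V_{K+1}=\mathbb R^d$ and $v_{K+1}=z$. On $\mathcal V_0$, let $U$ be any isometry into $\mathbf 1^\perp$. Once $v_k$ is chosen, extend $U$ to $\mathcal V_k$ by mapping $\mathcal V_k\cap\mathcal V_{k-1}^\perp$ isometrically into the orthogonal complement of $\mathbf 1,v_1,\ldots,v_k$ and $U\mathcal V_{k-1}$. The bound on $n$ leaves room for this.

Whatever the later extensions are, $U^Tv_k$ lies in $\mathcal V_{k-1}$ and is already determined. So the $k$th answer depends only on the restriction of $U$ to $\mathcal V_k$, and the procedure can continue. At the end $U^Tz\in\mathcal V_K$, and $\|z-\mathbf 1-U\xi\|\geqslant\|U^Tz-\xi\|$. □

**Theorem 5.1.** *Fix positive constants $a_j$ with $q<1$, an order and $K\geqslant1$.*

*(i) The infimum (5.1) is attained. With the minimizing weights, Algorithm 3.1 satisfies $\|x^{(K+1)}-x^*\|\leqslant\varepsilon_K\|x^{(0)}-x^*\|$ under Assumption 2.1.*

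*(ii) Let $n\geqslant(p+1)(K+1)+2$. For every method with this order, there are linear maps $T_j$ with $\|T_j\|\leqslant a_j$, a vector $c$ and a point $x^{(0)}\ne x^*$ such that the output $z$ after $K$ steps satisfies*

$$\|z-x^*\|\geqslant\varepsilon_K\|x^{(0)}-x^*\|.$$

*For $p=3$, the same bound holds for an NGAVE with $M+\Omega=I$, $\|N+\Omega\|\leqslant a_1$, $\|B\|\leqslant a_2$ and $L\leqslant a_3$.*

**Proof.** Consider the following semidefinite program in symmetric $p\times p$ matrices:

$$\begin{aligned}\text{maximize }\ &\langle J,\Sigma_K\rangle\\ \text{subject to }\ &\Sigma_0\succeq\Sigma_1\succeq\cdots\succeq\Sigma_K\succeq0,\\ &(\Sigma_0)_{jj}\leqslant a_j^2\quad(1\leqslant j\leqslant p),\\ &(\Sigma_k)_{i_ki_k}\leqslant a_{i_k}^2\langle J,\Sigma_{k-1}\rangle\quad(1\leqslant k\leqslant K).\end{aligned} \tag{5.3}$$

Its feasible set is compact, and $\Sigma_k=\eta^{k+1}I$ is strictly feasible for $0<\eta<\min a_j^2$. Hence (5.3) and its dual attain the same optimal value.

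To find the dual, use the variables $\Delta_k=\Sigma_{k-1}-\Sigma_k\succeq0$ for $k\leqslant K$ and $\Delta_{K+1}=\Sigma_K\succeq0$. Attach multipliers $\lambda_j^{(0)}\geqslant0$ and $m_k\geqslant0$ to the scalar constraints. Define $\lambda^{(k)}$ and $s_k$ by the recursions in Definition 3.1, with $s_0=0$. The Lagrangian is

$$S(\lambda^{(0)})+\sum_{k=1}^K\big\langle s_kJ-\operatorname{diag}(\lambda^{(k-1)}),\Delta_k\big\rangle+\big\langle(1+s_K)J-\operatorname{diag}(\lambda^{(K)}),\Delta_{K+1}\big\rangle.$$

So the dual minimizes $S(\lambda^{(0)})$ subject to

$$\operatorname{diag}(\lambda^{(k-1)})\succeq s_kJ\quad(1\leqslant k\leqslant K),\qquad \operatorname{diag}(\lambda^{(K)})\succeq(1+s_K)J.$$

If some $\lambda_j^{(0)}$ were zero, these constraints would force $m_1=\cdots=m_K=0$ in turn, and the last one would fail. Thus $\lambda^{(0)}>0$, and by (3.1) the dual constraints are exactly (5.2). With Theorem 4.1 this proves (i). It also shows that the value of (5.3) is $\varepsilon_K^2$.

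For (ii), take an optimal solution of (5.3). Write $\mathbb R^d=\mathbb R\oplus(\mathbb R^p)^{K+1}$, with blocks numbered $0,\ldots,K+1$, and let $\mathcal V_k$ consist of the blocks $0,\ldots,k$. Since $\langle J,\Sigma_0\rangle\leqslant q^2<1$, we may define

$$t_j=\big(0,\Delta_1^{1/2}e_j,\ldots,\Delta_{K+1}^{1/2}e_j\big),\qquad \xi_0=\big(\sqrt{1-\langle J,\Sigma_0\rangle},0,\ldots,0\big),\qquad \xi=\xi_0+\sum_jt_j.$$

Then $\|\xi\|=1$ and $\|t_j\|\leqslant a_j$. For $0\leqslant k\leqslant K$,

$$\operatorname{dist}(t_j,\mathcal V_k)^2=(\Sigma_k)_{jj},\qquad \operatorname{dist}(\xi,\mathcal V_k)^2=\langle J,\Sigma_k\rangle.$$

For each $j$, apply Lemma 5.1 to $\xi$, $t_j$ and the pairs $(\mathcal V_{k-1},\mathcal V_k)$ with $i_k=j$. Its hypotheses are the scalar constraints of (5.3). We obtain matrices $G_j$ with

$$\|G_j\|\leqslant a_j,\qquad G_j\xi=t_j,\qquad G_{i_k}\mathcal V_{k-1}\subseteq\mathcal V_k.$$

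For $U$ with $U^TU=I$ and $U^T\mathbf 1=0$, put

$$T_j=UG_jU^T,\qquad c=\mathbf 1+U\xi_0,\qquad x^{(0)}=\mathbf 1.$$

The solution of (2.1) is $x^*=\mathbf 1+U\xi$, so $\|x^{(0)}-x^*\|=1$. Since $T_j(x^{(0)})=0$, the initial information depends only on $U\xi_0$. Lemma 5.2 provides a $U$ with $\|z-x^*\|\geqslant\operatorname{dist}(\xi,\mathcal V_K)=\varepsilon_K$.

For NGAVE, take $M=I$, $\Omega=0$, $N=UG_1U^T$, $B=UG_2U^T$, $f(x)=-UG_3U^Tx$ and $b=c$. Because $\|U\xi\|=1$, we have $x^*\geqslant0$, so $x^*$ solves (1.1). Every permitted step is a query of the form in Lemma 5.2, and the same bound follows. □

To find the decay of $\varepsilon_K$, we first put the constraints in homogeneous form.

**Lemma 5.3.** *There are positive vectors $\nu^{(0)},\ldots,\nu^{(K)}$ such that $\nu^{(k)}-\nu^{(k-1)}$ is a nonnegative multiple of $e_{i_k}$ and*

$$S(\nu^{(k)})\leqslant H(\nu^{(k-1)})\quad(1\leqslant k\leqslant K),\qquad S(\nu^{(0)})=\frac1{1-q^2},\qquad \min_j\nu_j^{(K)}\geqslant\varepsilon_K^{-2}.$$

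*Each of them satisfies $S(\nu)\leqslant H(\nu)$, and hence $a_j^2\nu_j\leqslant\nu_l$ for all $j,l$.*

**Proof.** Take optimal weights with $s_0=0$ and $S(\lambda^{(0)})=1$, so that $s_k=S(\lambda^{(k)})-1$. The vector with entries $u_j=q/((1-q^2)a_j)$ has $H(u)=S(u)+1=1/(1-q^2)$. Put $\nu^{(k)}=\lambda^{(k)}+u$. Then

$$H(\nu^{(k-1)})\geqslant H_{k-1}+H(u)\geqslant s_k+1+S(u)=S(\nu^{(k)}),$$

and $\nu_j^{(K)}\geqslant H_K\geqslant\varepsilon_K^{-2}$. The last assertion holds because $S$ and $H$ are increasing in each variable. □

**Theorem 5.2.** *Let $a_j>0$ and $q<1$. There is a smallest $\rho=\rho_*\leqslant q$ for which (3.3) has a solution $\lambda>0$. For the cyclic order,*

$$\lim_{k\to\infty}\varepsilon_{pk}^{1/k}=\rho_*.$$

*With the corresponding weights (3.4), Algorithm 3.1 satisfies*

$$\|x^{(pk+1)}-x^*\|\leqslant\Big(\frac{S(\lambda)}{H(\lambda)-S(\lambda)}\Big)^{1/2}\rho_*^k\,\|x^{(0)}-x^*\|.$$

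**Proof.** The choice $\rho=q$, $\lambda_j=1/a_j$ solves (3.3). Every solution has $\rho\geqslant a_1$ and $a_j^2\lambda_j\leqslant\lambda_l$ for all $j,l$. So the solutions with $\lambda_1=1$ form a compact set, and $\rho_*$ exists. Inserting (3.4) into (4.1) and (5.1) gives the error bound and $\limsup\varepsilon_{pk}^{1/k}\leqslant\rho_*$.

For the converse, apply Lemma 5.3 with $K=pk$. For $0\leqslant i\leqslant p$, let $\bar\nu^i$ be the entrywise geometric mean of $\nu^{(lp+i)}$ over $l=0,\ldots,k-1$. Hölder's inequality, applied to $S$ and to $1/H$, gives

$$S(\bar\nu^i)\leqslant\prod_lS(\nu^{(lp+i)})^{1/k}\leqslant\prod_lH(\nu^{(lp+i-1)})^{1/k}\leqslant H(\bar\nu^{i-1}),\qquad 1\leqslant i\leqslant p. \tag{5.4}$$

The vector $\bar\nu^i$ arises from $\bar\nu^0$ by multiplying each entry $j\leqslant i$ by $\Gamma_j=(\nu_j^{(pk)}/\nu_j^{(0)})^{1/k}$. By (5.4), $1\leqslant\Gamma_j\leqslant a_j^{-2}$. By Lemma 5.3, the ratios of the entries of $\bar\nu^0$ are bounded independently of $k$, all ratios $\Gamma_j/\Gamma_{j'}$ tend to one, and

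$$\Gamma_j\geqslant\big(a_j^2(1-q^2)\,\varepsilon_{pk}^{-2}\big)^{1/k}.$$

Choose a subsequence along which $\varepsilon_{pk}^{1/k}$ tends to its lower limit, $\bar\nu^0/\bar\nu^0_1$ converges, and all $\Gamma_j$ tend to a number $\Gamma$. In the limit, (5.4) is (3.3) with $\rho=\Gamma^{-1/2}$. Therefore $\rho_*\leqslant\Gamma^{-1/2}\leqslant\liminf\varepsilon_{pk}^{1/k}$. □

**Corollary 5.1.** *Let $a=\max a_j$. Then $\rho_*\geqslant a/(1-q+a)$, with equality if $a\geqslant q/2$. In particular, for $p=2$,*

$$\rho_*=\max\Big\{\frac{a_1}{1-a_2},\ \frac{a_2}{1-a_1}\Big\}.$$

*If all $a_j$ are equal, then $\rho_*$ is given by (1.5).*

**Proof.** By (3.3) and the Cauchy–Schwarz inequality,

$$1\geqslant S(\lambda^{[i]})/H(\lambda^{[i-1]})\geqslant(q-a_i+a_i/\rho)^2,$$

which gives the lower bound.

Suppose that $a\geqslant q/2$. If $\lambda$ solves (3.3), then $\lambda^{[1]}$ solves the system for the order $2,\ldots,p,1$. We may therefore assume $a=a_1$. Take $\rho=a/(1-q+a)$ and $\lambda=(\rho/a_1,1/a_2,\ldots,1/a_p)^T$. For $i=1$, both sides of (3.3) equal one. For $i\geqslant2$,

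$$\frac{S(\lambda^{[i]})}{H(\lambda^{[i-1]})}\leqslant\Big(\frac a\rho+\frac{q-a}{\rho^2}\Big)(\rho a+q-a)=\Big(a+\frac{q-a}{\rho}\Big)^2\leqslant\Big(\frac a\rho+q-a\Big)^2=1.$$

Now let all $a_j=q/p$, and extend $\lambda$ by $\lambda_{j+p}=\rho^{-2}\lambda_j$. Then (3.3) becomes

$$(q/p)^2(\lambda_{i+1}+\cdots+\lambda_{i+p})(\lambda_i^{-1}+\cdots+\lambda_{i+p-1}^{-1})\leqslant1\qquad\text{for all }i\geqslant1.$$

These inequalities are preserved by shifts of the index and, by Hölder's inequality, by geometric means. So we may replace $\lambda_j$ by $(\lambda_j\cdots\lambda_{j+p-1})^{1/p}$. This is a geometric progression with ratio $e^{2\theta}$, where $\rho=e^{-p\theta}$. For it, every left side equals $\big(qe^\theta\sinh p\theta/(p\sinh\theta)\big)^2$, which increases with $\theta$. This proves (1.5). □

Next we optimize the order. The asymptotic number of evaluations needed to gain a factor $e$ is

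$$\mathcal C=\inf_{\text{orders}}\ \limsup_{K\to\infty}\frac{K}{\ln(1/\varepsilon_K)}.$$

**Theorem 5.3.** *Let $a_j>0$, $q<1$ and $\vartheta=\ln(1/q)$. For $0<t<\sqrt{2\vartheta}$,*

$$\frac1\vartheta\leqslant\mathcal C\leqslant\frac1{\vartheta-t^2/2}+\frac pt.$$

*In particular $\mathcal C\leqslant2/\vartheta+p/\sqrt\vartheta$, and $\vartheta\,\mathcal C\to1$ as $q\to1$ with $p$ fixed. If the $a_j$ are equal, $p\geqslant2$ and $q\geqslant1/2$, then also $\mathcal C\geqslant p/(9\sqrt\vartheta)$.*

**Proof.** The matrices $\Sigma_k=q^{2k}(a_ja_l)_{j,l}$ are feasible in (5.3) for every order. Hence $\varepsilon_K\geqslant q^{K+1}$ and $\mathcal C\geqslant1/\vartheta$.

For the upper bound, put $\eta=\vartheta-t^2/2$, $\lambda_j^{(0)}=1/a_j$ and $s_k=S(\lambda^{(k)})$. In one sweep we multiply each weight by $e^{2t}$, one weight after another and possibly in several steps. The numbers $a_j\lambda_j$ then always lie within a factor $e^{2t}$ of each other. The Kantorovich inequality gives

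$$S(\lambda)/H(\lambda)\leqslant q^2\cosh^2t\leqslant e^{-2\eta}.$$

So any step that multiplies $S$ by at most $e^{2\eta}$ is admissible. At each step, raise the current weight until it reaches its target or $S$ has grown by the factor $e^{2\eta}$. A sweep has at most $p$ steps of the first kind and at most $t/\eta$ of the second. It divides the quotient in (5.1) by $e^{2t}$. Since $\varepsilon_K$ is nonincreasing, $\mathcal C\leqslant p/t+1/\eta$. The choices $t=\sqrt\vartheta$ and $t=\vartheta^{2/3}$ give the two consequences.

For the last assertion, let $\nu$ be any vector from Lemma 5.3, and let $\sigma^2$ be the variance of the $p$ numbers $\ln\nu_j$. From $S(\nu)\leqslant H(\nu)$ we get

$$q^{-2}\geqslant p^{-2}\sum_{j,l}\cosh(\ln\nu_j-\ln\nu_l)\geqslant1+\sigma^2.$$

As $q\geqslant1/2$, this implies $2\sigma^2\leqslant9\vartheta$. Hence the mean of $\ln\nu_j$ over any set of at least $p/2$ indices is within $3\sqrt\vartheta$ of the overall mean.

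During $\lfloor p/2\rfloor\geqslant p/3$ consecutive steps, at least half of the entries stay fixed. So the overall mean grows by at most $6\sqrt\vartheta$ in those steps. It starts below a bound independent of $K$ and ends at or above $2\ln(1/\varepsilon_K)$. Thus $2\ln(1/\varepsilon_K)\leqslant18\sqrt\vartheta\,K/p+O(1)$. □

It remains to show that the factor in Theorem 4.2 is optimal. Here the order may be chosen adaptively.

**Theorem 5.4.** *Let $0<\ell<\mu_1\leqslant\mu_2$, let $\rho$ be given by (1.6), fix $K$, and let $n$ be sufficiently large. Consider a deterministic method that knows $b$, $x^{(0)}$, $\mu_1$, $\mu_2$ and $\ell$. Suppose that it uses at most $K$ products by $A$, $K$ products by $B$ and $K$ values of $f$, in any order. Then there are an equation satisfying Assumption 2.2, with $f=0$, and a point $x^{(0)}\ne x^*$ for which its output satisfies*

$$\|z-x^*\|\geqslant\tfrac12\rho^{K+1}\|x^{(0)}-x^*\|.$$

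**Proof.** Let $\xi\in\mathbb R^d$ be the unit vector proportional to $(1,\rho,\ldots,\rho^{d-1})^T$, and let $\mathcal V_k=\operatorname{span}\{e_1,\ldots,e_{k+1}\}$. Choose $d$ so large that $\operatorname{dist}(\xi,\mathcal V_K)\geqslant\rho^{K+1}/2$. Let $F$ be the shift with $Fe_j=e_{j+1}$ for $j<d$ and $Fe_d=0$. For $U$ as in Lemma 5.2, put $x^{(0)}=\mathbf 1$ and $x^*=\mathbf 1+U\xi\geqslant0$, and let $b=Ax^*-Bx^*$.

If $\rho=\ell/\mu_1$, take $A=\mu_1I$ and $B=\ell UFU^T$. Then $b=\mu_1\big(\mathbf 1+U(I-\rho F)\xi\big)$, and $(I-\rho F)\xi\in\mathcal V_0$.

Otherwise $\rho$ is the second entry in (1.6). Put

$$C_0=\frac{\mu_1-\ell}{(1-\rho)^2}\Big((1+\rho^2)I-\rho\,(F+F^T+\rho e_de_d^T)\Big).$$

This matrix is symmetric and tridiagonal, and $C_0\xi\in\mathcal V_0$. Since $\|F+F^T+\rho e_de_d^T\|\leqslant2$, its spectrum lies in $[\mu_1-\ell,\mu_2-\ell]$. Take $B=\ell I$ and $A=\mu_1I+U\big(C_0-(\mu_1-\ell)I\big)U^T$. Then $b=(\mu_1-\ell)\mathbf 1+UC_0\xi$.

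In both cases Assumption 2.2 holds, and $b$ depends only on the restriction of $U$ to $\mathcal V_0$. Only one of $A$ and $B$ depends on $U$. Each product by that matrix is equivalent to a query in Lemma 5.2, which gives the result. □

## 6. Examples

The numbers below are values of the formulas proved above, not results of computer experiments.

**Example 6.1.** Table 1 compares $q$ with the optimal factor for the cyclic order. The last column is the asymptotic factor by which Algorithm 3.1 reduces the worst-case number of evaluations of the Picard iteration. By Remark 2.1, the reduction relative to (1.3) is at least as large.

**Table 1.** Optimal factors for three terms.

| $(a_1,a_2,a_3)$ | $q$ | $\rho_*$ | $\ln\rho_*/\ln q$ |
|---|---|---|---|
| $(0.5,\ 0.2,\ 0.2)$ | 0.90 | 0.833 | 1.73 |
| $(0.3,\ 0.3,\ 0.3)$ | 0.90 | 0.755 | 2.67 |
| $(0.33,\ 0.33,\ 0.33)$ | 0.99 | 0.971 | 2.96 |

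For $100$ terms with equal constants and $\vartheta=10^{-4}$, formula (1.5) gives a reduction by a factor of about $87$.

**Example 6.2.** Following [14, Example 5.2], let $B=I$, $f=\cos$ and $A=T_x\otimes I+I\otimes T_y+4I$, where

$$T_x=\operatorname{tridiag}(-1-r,4,-1+r),\qquad T_y=\operatorname{tridiag}(-1-r,0,-1+r),\qquad 0\leqslant r<1.$$

A positive diagonal change of variables makes $A$ symmetric with spectrum in $[4,12]$ and preserves $\|B\|=L=1$. Both algorithms commute with this change, so our bounds hold in the corresponding weighted norm.

For the Jacobi splitting with $\Omega=0$, we may take $(a_1,a_2,a_3)=(1/2,1/8,1/8)$. Then $q=3/4$ and $\rho_*=2/3$. Algorithm 3.2 has the factor $1/2$, the same as the Picard iteration with exact solves by $A$.

In general, (1.6) equals the Picard factor whenever $\mu_2/\mu_1\leqslant(\mu_1+3\ell)/(\mu_1-\ell)$. For $\ell/\mu_1=0.99$, this covers condition numbers up to $397$.

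## 7. Conclusions

Under the contraction condition of [14], we determined the exact worst-case error of deterministic methods that evaluate the terms of NGAVE in a prescribed order, and we gave an iteration that attains it. For symmetric $A$ under Assumption 2.2, the optimal factor is the larger of the Picard and Chebyshev factors in (1.6). Both optimal methods combine the relaxation of (1.3) with a correction of the other stored vectors.

The splitting itself was taken as given, and the lower bounds require a dimension that grows with the number of steps. We have not determined how far an adaptive or random order can improve on Theorem 5.1.

## References

[1] A. A. Abouhajar, M. C. White and N. J. Young, *A Schwarz lemma for a domain related to μ-synthesis*, J. Geom. Anal., 2007, 17, 717–750.

[2] C. Chen, D. Yu and D. Han, *Optimal parameter for the SOR-like iteration method for solving the system of absolute value equations*, arXiv:2001.05781, 2020.

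[3] Y. Chen, G. Lan and Y. Ouyang, *Accelerated schemes for a class of variational inequalities*, Math. Program., 2017, 165, 113–149.

[4] D. Davis, *Variance reduction for root-finding problems*, Math. Program., 2023, 197, 375–410.

[5] Y. Drori and A. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity, 2022, 68, 101590.

[6] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., 2014, 145, 451–482.

[7] G. H. Golub and R. S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I, II*, Numer. Math., 1961, 3, 147–168.

[8] B. Hassibi, A. H. Sayed and T. Kailath, *Linear estimation in Krein spaces, II: Applications*, IEEE Trans. Automat. Control, 1996, 41, 34–49.

[9] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi and P. M. Pardalos, *An overview of absolute value equations: from theory to solution methods and challenges*, Comput. Optim. Appl., 2026, 93, 435–488.

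[10] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[11] E. C. Lance, *Some properties of nest algebras*, Proc. London Math. Soc., 1969, 19, 45–68.

[12] X. Li and C. Chen, *A generalization of the Newton-based matrix splitting iteration method for generalized absolute value equations*, arXiv:2309.09520, 2023.

[13] J. Liu, T. Luo, C. Chen and D. Han, *SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters*, arXiv:2412.12608, 2024.

[14] C. Ma, Y. Wu and Y. Xie, *The Newton-based matrix splitting iterative method for solving generalized absolute value equation with nonlinear term*, J. Appl. Anal. Comput., 2025, 15, 896–914.

[15] O. L. Mangasarian, *A generalized Newton method for absolute value equations*, Optim. Lett., 2009, 3, 101–108.

[16] A. Mokhtari, M. Gürbüzbalaban and A. Ribeiro, *Surpassing gradient descent provably: a cyclic incremental method with linear convergence rate*, SIAM J. Optim., 2018, 28, 1420–1447.

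[17] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 1992, 8, 153–175.

[18] A. Wang, Y. Cao and J. X. Chen, *Modified Newton-type iteration methods for generalized absolute value equations*, J. Optim. Theory Appl., 2019, 181, 216–230.

[19] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 2016, 29.

[20] H. Y. Zhou, S. L. Wu and C. X. Li, *Newton-based matrix splitting method for generalized absolute value equation*, J. Comput. Appl. Math., 2021, 394, 113578.
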